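# The Price of a Sign Flip: Limits of Reparameterized Training of a ReLU Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-In reparameterizes a sparse network so that its weights can change sign. In the single-neuron model that motivates it, no reparameterization repairs every bad initialization with one input, while experiments with several inputs suggest that Sign-In repairs all of them. We determine the cost of this repair for gradient flow on a ReLU neuron with Gaussian inputs of fixed dimension $d\ge2$, from a balanced initialization of scale $\alpha\to0$ with the wrong outer sign. Sign-In flips the sign in bounded time if the ratio of its layer speeds exceeds an explicit function $\kappa^*$ of the initial angle, and not if the ratio is smaller. No reparameterization improves on this by more than a constant factor: if its condition number exceeds one by at most a small absolute multiple of $\kappa^*-1$, it needs $\Omega(\alpha^{-2})$ time and $\Omega(\alpha^{-1})$ samples. Treating both layers alike costs much more. Every shared, smooth, sign-symmetric pointwise reparameterization with positive speed needs order $\alpha^{-16/5}$ samples and, on the population loss, time of order $\alpha^{-12}$. Sign-In attains both exponents for generic initial directions.

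## 1 Introduction

Sparse networks trained from scratch tend to keep unsuitable weight signs. Gadhikar et al. (2025) attack this problem with Sign-In, which writes each weight as a product of two factors and thereby changes the speed at which it moves.

Their theory concerns a student $a\,\sigma(w^\top z)$ that learns one ReLU neuron. With a single input, Sign-In corrects a wrong outer sign $a<0$ if $w$ is correctly signed and the outer layer is faster than the inner one. If $w$ is wrongly signed, no reparameterization helps. With several inputs, their experiments are more optimistic: Sign-In corrects all sign patterns, even with the same scaling in both layers, although failures occur for $d=2$. Their impossibility theorem does not reach this case. We therefore ask:

*Once a neuron has several inputs, what must a reparameterization pay to flip its outer sign?*

The obstacle is a race. While $a<0$, the loss is reduced both by moving $a$ toward zero and by turning $w$ away from the teacher. If $w$ turns too far first, the neuron is inactive on every sample with a positive label, and the signal that would carry $a$ across zero disappears.

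Let $\phi_0$ be the initial angle between $w$ and the *negated* teacher. At small initialization, the race is governed by

$$\kappa^*(\phi_0)=\frac{\phi_0^2}{\phi_0^2-\sin^2\phi_0}.$$

The endpoints $\kappa^*(\pi)=1$ and $\kappa^*(0^+)=\infty$ correspond to the two one-input theorems of Gadhikar et al. (2025).

**Contributions.** All results concern continuous-time training of one neuron with Gaussian inputs, fixed $d\ge2$ and small balanced initialization.

1) We prove a lower bound for all reparameterizations of bounded condition number, including coupled and time-dependent ones. A quick flip requires condition number $1+\Omega(\kappa^*-1)$ (Theorem 4.1).

2) We show that $\kappa^*$ is the exact threshold for the speed ratio of Sign-In (Theorem 5.1). For $1\ll n\ll1/\alpha$ samples and random initialization, the best failure probability at condition number $\kappa$ is therefore $\Theta_d(\kappa^{-(d-1)/2})$ (Corollary 5.4).

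3) Below the threshold, we find the sharp sample and time exponents for smooth, sign-symmetric pointwise reparameterizations. With a scaling shared by both layers, they are $16/5$ and $12$ (Theorem 5.2 and Corollary 5.3).

## 2 Related Work

**Sign flips in sparse training.** Gadhikar and Burkholz (2024) introduced this testbed for pruning and showed that balanced gradient flow cannot flip $a$. Sign-In (Gadhikar et al., 2025) is the closest work. HAM (Jacobs et al., 2026) obtains sign flips from another pointwise metric, and Adnan et al. (2026) extend that analysis to batch normalization. These works exhibit flips for particular methods. We bound what entire classes of methods can achieve.

**Balance and layer speeds.** Gradient flow conserves the imbalance of a neuron (Du et al., 2018), and Jacobs and Montúfar (2026) derive the mirror flow analogue that we use. Imbalance decides whether an outer sign change is topologically possible (Nurisso et al., 2024). It also affects feature learning, specialization time and the revival of dead neurons (Kunin et al., 2024; Wang, 2026; Leroy et al., 2026). Our lower bounds apply even when the imbalance permits a flip, and Theorem 4.1 assumes no conservation law.

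**Small initialization.** Early alignment, including alignment with inactive regions, is studied by Maennel et al. (2018), Min et al. (2024) and Boursier and Flammarion (2024). We borrow the Łojasiewicz length argument under an angle condition (Absil et al., 2005) and the monotonicity argument for a single neuron (Yehudai and Shamir, 2020).

## 3 Reparameterizations and Their Distortion

**Single neuron setting.** Let $z_1,\dots,z_n$ be i.i.d. $\mathcal N(0,I_d)$, let $\sigma=\max\{\cdot,0\}$, and let $\theta=(a,w)$. The loss is $L(\theta)=\frac1{2n}\sum_i(a\sigma(w^\top z_i)-\sigma(z_{i1}))^2$. We write $n=\infty$ for the population loss. It is convenient to train on

$$\mathcal L=2\pi\big(L-L(0)\big)=\tfrac12a^2S(w)-aG(w),$$

$$G(w)=\frac{2\pi}n\sum_i\sigma(z_{i1})\sigma(w^\top z_i),\qquad S(w)=\frac{2\pi}n\sum_i\sigma(w^\top z_i)^2 .$$

As long as $a<0$, the student is no better than the zero function. Unless stated otherwise, we initialize at $a=-\alpha$ and $w=\alpha\omega_0$, where the unit vector $\omega_0$ has angle $\phi_0\in(0,\pi)$ with $-e_1$.

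**Flows.** A flow is a locally absolutely continuous curve that satisfies, for almost every $t$,

$$\dot\theta=-K(t)\gamma,\qquad \gamma=\big(aS-G,\ \tfrac12a^2\nabla S-ag\big),\quad g\in\partial G(w), \tag{1}$$

with $K(t)$ symmetric. Gradient flow on a reparameterization with Jacobian $B$ has this form with $K=BB^\top$.

The flow has **distortion at most $\kappa$** if $I\preceq K(t)\preceq\kappa I$ whenever $\theta(t)$ lies in a fixed neighborhood of the origin. The lower bound $I$ fixes the unit of time. The matrix $K(t)$ may couple the weights, be reset during training, and even depend on the teacher and the data.

**Asymptotics.** We fix $d\ge2$, $\omega_0$ and $\kappa$. *With high probability* (w.h.p.) means with probability tending to one along any sequence $\alpha\to0$, $n\to\infty$ that meets the stated conditions. The value $n=\infty$ is allowed. All statements hold for every solution of (1).

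## 4 Sign Flips Require Distortion

**Theorem 4.1 (No reparameterization flips cheaply).** *There is an absolute constant $c_0>0$ with the following property. If*

$$\kappa-1\le c_0\big(\kappa^*(\phi_0)-1\big),$$

*then w.h.p. every flow of distortion at most $\kappa$ satisfies:*

*(a) $a<0$ up to time $c\alpha^{-2}$, where $c=c(\kappa,\phi_0)>0$;*

*(b) $a<0$ for all time, if $n\alpha\to0$.*

*Proof.* See Appendix B. The argument has three steps: a) we identify two quantities that the leading-order gradient leaves unchanged; b) we bound how far a distorted flow can move them before the neuron turns away; c) we show that finitely many samples then trap the neuron.

This gives an impossibility theorem for every fan-in $d\ge2$. It covers HAM without weight decay, whose metric $1+\text{const}\cdot|\theta|$ has distortion arbitrarily close to one near the origin. Our constant $c_0$ is small, and we have not optimized it.

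## 5 Sign-In: Early and Late Sign Flips

**Layerwise flows.** A flow is *layerwise* if

$$K=\operatorname{diag}\big(k_1(a),k_2(w_1),\dots,k_2(w_d)\big)$$

for fixed positive, even $C^2$ profiles with $k_2(0)=1$ and $k_1(0)=\kappa$. Up to the unit of time, the Sign-In flow of Gadhikar et al. (2025) is

$$k_j(x)=\sqrt{(x^2+\beta_j)/\beta_2},\qquad \kappa=\sqrt{\beta_1/\beta_2}.$$

For $\kappa\ge1$, its distortion is at most $\kappa'$ for every $\kappa'>\kappa$.

Euler's identity gives $a\gamma_a=\langle w,\gamma_w\rangle$. Hence a layerwise flow conserves the imbalance

$$q=\sum_i\Phi_2(w_i)-\Phi_1(a),\qquad \Phi_j(x)=\int_0^x\frac{2u}{k_j(u)}\,du. \tag{2}$$

At our initialization, $q=(1-1/\kappa)\alpha^2+O(\alpha^4)$.

**Theorem 5.1 (Early flips).** *For Sign-In with $\kappa>\kappa^*(\phi_0)$, w.h.p. $a$ flips in time $O(1)$ and $L\to0$. For $n=\infty$, any fixed loss level $\varepsilon>0$ is reached in time $O(\log(1/\alpha))$. From the initialization $a=+\alpha$, w.h.p. $L\to0$ for all $\beta_1,\beta_2>0$.*

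*Proof.* See Appendix C.

Random directions in large dimension have $\phi_0\approx\pi/2$. The condition $\beta_1>\beta_2$ of the one-input theory then becomes

$$\frac{\beta_1}{\beta_2}>\Big(\frac{\pi^2}{\pi^2-4}\Big)^2\approx2.83 .$$

Below the threshold, the imbalance determines the cost.

**Theorem 5.2 (Late flips).** *Consider a layerwise flow with $\kappa<\kappa^*(\phi_0)$ and small $\alpha$. If $q\le0$, then $a$ never flips. If $q>0$, then:*

*(a) if $nq^{4/5}\to0$, w.h.p. $a<0$ for all time;*

*(b) if $n=\infty$, then $L\ge L(0)-O(q^6)$ up to time $\Omega(q^{-3})$.*

*For Sign-In with $q>0$, both exponents are attained:*

*(c) if $nq^{4/5}\to\infty$ and $nq^2\to0$, w.h.p. $L\to0$;*

*(d) if $n=\infty$, any fixed loss level $\varepsilon>0$ is reached in time $O(q^{-3})$.*

*Proof.* See Appendix D.

**Where the exponents come from.** On the population loss, $a$ crosses zero when $|w|^2$ and the angle $\phi$ to $-e_1$ are both of order $q$. Afterwards $\dot\phi\lesssim\phi^5/q$, so doubling the angle takes time $q^{-3}$.

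With $n$ samples, the neuron is trapped within an angle of order $1/n$. Sampling noise in $S$ pushes it out to an angle of order $(q^2n^{-1/2})^{1/3}$. The two angles agree at $n\asymp q^{-4/5}$.

**Corollary 5.3 (Cost of a shared scaling).** *A layerwise flow with $k_1=k_2$ w.h.p. never flips $a$ if $n=o(\alpha^{-16/5})$. For $n=\infty$, it needs time $\Omega(\alpha^{-12})$ to reach any fixed loss level below $L(0)$. Sign-In with $\beta_1=\beta_2$ attains both exponents, in the sense of Theorem 5.2(c,d), if $\omega_0$ has at least two nonzero coordinates.*

*Proof.* Here $\kappa=1<\kappa^*$ and $q=O(\alpha^4)$. For Sign-In with common scaling $\beta$, expanding (2) gives $q=\alpha^4(1-\|\omega_0\|_4^4)/(4\beta)+O(\alpha^6)$. ∎

**Table 1:** Sign-In from a wrong outer sign and a generic direction, as $\alpha\to0$.

| Speed ratio | Sample threshold | Training time for $n=\infty$ |
|---|---|---|
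| $\kappa<1$ | never flips | never flips |
| $\kappa=1$ | $\alpha^{-16/5}$ | $\Theta(\alpha^{-12})$ |
| $1<\kappa<\kappa^*$ | $\alpha^{-8/5}$ | $\Theta(\alpha^{-6})$ |
| $\kappa>\kappa^*$ | any $n\to\infty$ suffices | $O(\log(1/\alpha))$ |

This does not contradict the successful experiments of Gadhikar et al. (2025) at a fixed scale. It shows that their outcome cannot persist, with the same sample size and training time, as the scale decreases.

**Corollary 5.4 (Exchange rate between fan-in and distortion).** *Let $\omega_0$ be uniform, let $a=\pm\alpha$ have a fair random sign, and let $n\to\infty$ with $n\alpha\to0$. For $\kappa\ge1$, any flow of distortion at most $\kappa$ fails to reach $L\to0$ with probability at least $c_d\kappa^{-(d-1)/2}-o(1)$. Sign-In with speed ratio $\kappa$ fails with probability at most $C_d\kappa^{-(d-1)/2}+o(1)$.*

*Proof.* We have $\kappa^*(\phi)-1\asymp\phi^{-2}$ on $(0,\pi/2]$ and $\kappa^*(\phi)\le\pi^2/\phi^2$ on $(0,\pi)$. A spherical cap of angle $\phi$ has measure $\Theta_d(\phi^{d-1})$. Integrate Theorems 4.1(b) and 5.1 over $\omega_0$ using Fatou's lemma. ∎

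## 6 Conclusion

For a single neuron at small initialization, additional inputs weaken the obstruction to sign learning at a definite rate, but do not remove it. Sign-In with separate layer scalings is optimal up to a constant factor in excess distortion. A shared scaling pays large polynomial costs in time and samples.

We have not treated weight decay, momentum, stochastic gradients or interacting neurons. The best constant $c_0$ remains open, and Theorem 5.2(c) does not cover finite $n\gtrsim q^{-2}$.

## A Geometry of the Loss

Write $b=-a$, $r=|w|$, $\omega=w/r$, $\phi=\angle(w,-e_1)$ and $H=G(\omega)$. The subscript $\perp$ denotes coordinates $2,\dots,d$.

The function $G$ is convex and homogeneous, so $\langle g,\omega\rangle=H$ for $g\in\partial G(w)$. Along an absolutely continuous curve, $\dot G=\langle g,\dot w\rangle$ for every such $g$ at almost every time. Differential inequalities below hold almost everywhere.

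For $n=\infty$, the arc-cosine formula (Cho and Saul, 2009) gives $S=\pi r^2$ and

$$G_\infty=rh(\phi),\qquad h(\phi)=\sin\phi-\phi\cos\phi,\qquad \nabla G_\infty=\phi e_1+\sin\phi\,\omega=h\omega+\phi\sin\phi\,e_\phi,$$

where $e_\phi$ is the unit vector of increasing $\phi$. We have $h\asymp\phi^3$ and $h\le\phi^3/3$. Moreover,

$$|\nabla G_\infty|\ge h^{2/3}. \tag{3}$$

Indeed, $h\ge1$ for $\phi\ge\pi/2$, while $\phi\sin\phi\ge2\phi^2/\pi\ge h^{2/3}$ for $\phi\le\pi/2$.

**Lemma A.1.** *For every $\delta>0$ there are $c,C>0$ such that, for large $n$, the following hold with probability at least $1-\delta$, uniformly in $\omega$ and $g\in\partial G(\omega)$.*

*(i) We have $|g-\nabla G_\infty(\omega)|\le Cn^{-1/2}$. The matrix $A(\omega)=\frac{2\pi}n\sum_i\mathbf 1_{\omega^\top z_i>0}\,z_iz_i^\top$ satisfies $\|A(\omega)-\pi I\|\le Cn^{-1/2}$. The gradient $\nabla S(w)=2A(\omega)w$ is $C$-Lipschitz.*

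*(ii) We have $\phi\le C(H^{1/3}+1/n)$. If $H>0$, then $|g|\ge c\max\{H^{2/3},n^{-2}\}$.*

*(iii) For finite $n$, the vector $\xi=\frac{\sqrt n}2\nabla_\perp S(-e_1)$ satisfies $c\le|\xi|\le C$.*

*Proof.* For $n=\infty$, use the formulas above. Let $n$ be finite.

(i) A fixed VC-subgraph class with square-integrable envelope has expected uniform deviation $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to half-space indicators multiplied by $\sigma(z_1)z_j$ or $z_jz_l$, where subscripts denote coordinates. Almost surely, at most $d-1$ samples lie on any hyperplane through the origin, so the choice of subgradient contributes $O(\log n/n)$. The Lipschitz constant is at most $\frac{4\pi}n\sum_i|z_i|^2$.

(ii) For $\phi\ge\pi/4$, part (i) gives $|g|\ge H\asymp1$. Otherwise write $\omega=(-\cos\phi,\sin\phi\,u)$ with $|u|=1$.

For each orthant of $\mathbb R^{d-1}$ and each dyadic $t\in[M/n,1]$, count the samples for which $z_{i1}\in[t,2t]$, $z_{i\perp}$ lies in that orthant, and all coordinates of $z_{i\perp}$ have modulus at least one. The count is binomial with mean at least $cnt$. By Chebyshev's inequality and a geometric sum, all counts exceed half their means except with probability $O(1/M)$. Fix a large $M$ and put $\phi_n=16M/n$.

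For $\phi\ge\phi_n$, use the orthant of $u$ and $t\in(\frac18\sin\phi,\frac14\sin\phi]$. The counted samples have $\omega^\top z_i\ge\frac12\sin\phi$, so $H\ge c\phi^3$. This proves the first claim.

Now let $H>0$. Every sample contributing to $g$ has $u^\top z_{i\perp}\ge z_{i1}\cot\phi>0$. Since $g_1\ge0$, Euler's identity gives $|g|\ge H/\phi$.

Among samples with $z_{i1}>0$, the one maximizing $u^\top z_{i\perp}/z_{i1}$ is strictly active. Its ratio exceeds $\cot\phi_n$, because $G>0$ at angle $\phi_n$. On the event $\min_i|z_{i1}|\ge c/n$, whose probability is close to one for small $c$,

$$|g|\ge\langle g_\perp,u\rangle\ge\tfrac{2\pi}n\,z_{i1}^2\cot\phi_n\ge cn^{-2}.$$

For $\phi\ge\phi_n$ we get $|g|\ge H/\phi\ge cH^{2/3}$. For $\phi<\phi_n$ we get $|g|\ge(H/\phi_n)^{2/3}(cn^{-2})^{1/3}\ge cH^{2/3}$.

(iii) Given the first coordinates, $\xi$ is centered Gaussian with covariance $\frac{4\pi^2}n\sum_i\sigma(-z_{i1})^2I$. This tends to $2\pi^2I$. ∎

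We work on this event from now on. As $\delta$ is arbitrary, the conclusions hold w.h.p. Constants may depend on $d,\delta,\omega_0,\kappa$ and the profiles, but not on $\alpha$ or $n$.

**Lemma A.2.** *If Sign-In reaches $\mathcal L<0$, then $L\to0$. For $n=\infty$ and fixed $E_0,\varepsilon>0$, it gets from $\mathcal L\le-E_0$ to $L\le\varepsilon$ in time $O(1)$.*

*Proof.* If $\mathcal L<0$, then $0<ar<2H/S(\omega)\le C$. The functions $\Phi_j$ are unbounded, so (2) confines the trajectory to a compact set. Also $K\succeq cI$, so $\int|\gamma|^2dt<\infty$. Hence some limit point with $\mathcal L<0$ is critical. There, $v=aw$ satisfies

$$\sum_i\varsigma_i\big(\sigma(v^\top z_i)-\sigma(z_{i1})\big)z_i=0,\qquad \varsigma_i\in\partial\sigma(v^\top z_i).$$

Take the inner product with $v-e_1$. Every term is nonnegative, so $v^\top z_i=z_{i1}$ whenever $v^\top z_i>0$. These samples span $\mathbb R^d$ by Lemma A.1(i). Thus $v=e_1$, and monotonicity of the loss gives $L\to0$.

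The same argument applies to expectations. For $n=\infty$, the compact set $\{\mathcal L\le-E_0,\ L\ge\varepsilon,\ |q|\le1\}$ therefore contains no critical point, and $|\nabla\mathcal L|\ge c$ on it. ∎

## B Proof of Theorem 4.1

Replace $\theta$ by $\theta/\alpha$ and use the coordinates $(b,w)$. The flow keeps the form (1), with

$$\gamma=\nabla F+\alpha^2\nabla P,\qquad F=bG,\quad \nabla F=(G,bg),\quad P=\tfrac12b^2S .$$

Define

$$U=r^2-b^2,\qquad J=r\,\frac{\sin\phi}\phi,\qquad J_0=\frac{\sin\phi_0}{\phi_0},\qquad \chi=\min\{\kappa-1,\sqrt{\kappa-1}\}.$$

Euler's product for the sine gives $J_0\le1-\phi_0^2/\pi^2$. The hypothesis thus implies $\kappa-1\le c_0\pi^2J_0^2/\phi_0^2$. Use $\chi\le\sqrt{\kappa-1}$ and $J_0\ge2/\pi$ when $\phi_0\le\pi/2$, and $\chi\le\kappa-1$ otherwise. For $c_0=10^{-7}$ this yields

$$\chi\phi_0\le J_0^2/300. \tag{4}$$

**Two directions orthogonal to the gradient.** Euler's identity gives $\langle\nabla U,\gamma\rangle=0$. Next,

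$$\nabla_wJ=\frac{\sin\phi}\phi\,\omega-\frac h{\phi^2}\,e_\phi$$

has norm at most $2$ and is orthogonal to $\nabla G_\infty$. By Lemma A.1, $|\langle\nabla_wJ,g\rangle|$ is at most $Cn^{-1/2}$. It is also at most $H+\phi|g|/3\le C(H^{1/3}+1/n)|g|$. Use the first bound when $H\ge n^{-1/4}$ and the second otherwise. This gives, uniformly,

$$\langle\nabla_wJ,g\rangle=o(|g|). \tag{5}$$

**The flow stays close to the gradient direction.** For $\gamma\ne0$, write $\dot\theta=-\nu\gamma/|\gamma|+v$ with $v\perp\gamma$. Then $\nu\ge|\gamma|$, and

$$\nu^2+|v|^2=|K\gamma|^2\le\kappa\nu|\gamma|,\qquad |v|\le|(K-I)\gamma|\le(\kappa-1)|\gamma|.$$

Hence $|v|\le\chi\nu$.

**The turning phase.** Consider the region

$$\Omega=\{b>0,\ r<2,\ J>J_0/2,\ |U|<J_0^2/8\}.$$

It contains the initialization. In it, $r>J_0/2$, $b^2>r^2/2$ and $|\theta|<3$.

Let $t_1$ be the first time at which $H\le\alpha^2$ in case (a), or $H=0$ in case (b). Before $t_1$, Lemma A.1(ii) gives $\alpha^2=o(|g|)$; in case (b) this uses $n\alpha\to0$. While the flow is in $\Omega$, we therefore have $\gamma=\nabla F+o(|g|)$ and

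$$-\dot F=(1+o(1))\,\nu\,|\nabla F|\ge(1+o(1))\,\nu\,b\,|g|.$$

In $\Omega$ we have $bH^{2/3}=b^{1/3}r^{-2/3}F^{2/3}\ge2^{-1/2}F^{2/3}$. Fix $\zeta>0$. By (3) and Lemma A.1(i), $-\dot F\ge\frac12\nu F^{2/3}$ when $F\ge\zeta$. By Lemma A.1(ii), $-\dot F\ge c\nu F^{2/3}$ when $F<\zeta$. Initially $F\le\phi_0^3/3+o(1)$, so for small $\zeta$,

$$\int\nu\,dt\le6\cdot3^{-1/3}\phi_0+C\zeta^{1/3}+o(1)\le5\phi_0 .$$

Using $\langle\gamma_w,\omega\rangle\ge0$ and (5), we also have

$$\dot r\le\chi\nu,\qquad |\dot J|\le(2\chi+o(1))\nu,\qquad |\dot U|\le6\chi\nu .$$

With (4), this gives $r\le1.1$, $J\ge0.9J_0$ and $|U|\le J_0^2/10$. Up to $t_1$, the flow thus remains at distance at least $c(\phi_0)$ from $\partial\Omega$. If $t_1=\infty$, we are done.

**Part (a).** At $t_1$, the objective $F+\alpha^2P$ is at most an absolute constant times $\alpha^2$. It is nonnegative in $\Omega$, and

$$|\dot\theta|^2\le-\kappa\tfrac d{dt}(F+\alpha^2P).$$

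By Cauchy–Schwarz, $|\theta(t)-\theta(t_1)|\le C\alpha\sqrt{\kappa(t-t_1)}$ until the flow leaves $\Omega$. Leaving takes time at least $c\alpha^{-2}$.

**Part (b).** Consider the maximal interval after $t_1$ on which $b>0$ and $|\theta|<10\sqrt\kappa$. There $|\nabla P|\le Cb$, so

$$\dot G\le-|g|\big(b|g|-\kappa G-C\alpha^2b\big). \tag{6}$$

By Lemma A.1(ii) and $n\alpha\to0$, the right side is negative whenever $0<G\le cbn^{-2}$. Hence $G$ cannot leave zero on this interval.

With $G=\dot G=0$, inequality (6) forces $|g|\le C\alpha^2$. It follows that $|\dot b|\le Cb$, so $b$ cannot vanish in finite time.

It remains to bound $|\theta|$. Since $G=0$, we have $\gamma_b=2\alpha^2P/b$ and $\langle\gamma_w,\omega\rangle=2\alpha^2P/r$. Also $P\ge\min\{b,r\}^4$, so $|\gamma|\ge2\alpha^2P^{3/4}$. Therefore

$$-\alpha^2\dot P=\langle\gamma,K\gamma\rangle\ge\kappa^{-1/2}|\gamma||\dot\theta|\ge2\kappa^{-1/2}\alpha^2P^{3/4}|\dot\theta|,$$

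and the flow stops if $P$ reaches zero. The remaining path has length at most $2\sqrt\kappa\,P(t_1)^{1/4}\le5\sqrt\kappa$. Thus $|\theta|\le8\sqrt\kappa$, and the interval is infinite. ∎

## C Proof of Theorem 5.1

We return to unscaled variables. For a layerwise flow with $a$ and $r$ small, (2) reads

$$r^2=\big(1+O(r^2+a^2)\big)(q+a^2/\kappa). \tag{7}$$

For $q\ge0$, this implies $|a|\le Cr$ and $r^2\le C(q+|a|r)$.

**The early phase.** By Lemma A.1(i) and Grönwall's inequality, $\theta/\alpha$ converges on bounded time intervals to the flow

$$\dot b=-\kappa rh,\qquad \dot r=-bh,\qquad \dot\phi=-\tfrac br\,\phi\sin\phi,\qquad b(0)=r(0)=1 .$$

Direct differentiation shows that $r^2-b^2/\kappa$ and $r\sin\phi/\phi$ are constant. Thus

$$\frac{b^2}\kappa=J_0^2\,\frac{\phi^2}{\sin^2\phi}-\Big(1-\frac1\kappa\Big),\qquad r\ge J_0 . \tag{8}$$

Note that $\kappa^*=1/(1-J_0^2)$.

If $\kappa>\kappa^*$, then (8) keeps $\phi$ away from zero while $b\ge0$. Hence $b$ crosses zero transversally at a finite time. At a slightly later fixed time, the true flow has $\mathcal L\le-c\alpha^2$ and $\phi\ge c$, and Lemma A.2 gives $L\to0$.

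From $a=+\alpha$, we have $\mathcal L<0$ initially, so Lemma A.2 again applies.

**The population angle.** For $n=\infty$, put $D=\operatorname{diag}(k_2(w_i))$. Then

$$\dot w=aD\big(\phi e_1+(\sin\phi-\pi ar)\omega\big).$$

Since $D$ is diagonal and equals $I+O(r^2)$, we have $\langle e_\phi,D\omega\rangle=O(r^2)\sin\phi$. For $r$ below a small constant $r_0$, this gives

$$\dot\phi=\frac ar\sin\phi\,\big[(1+O(r^2))\phi+O(|a|r^3)\big]. \tag{9}$$

Put $E=-\mathcal L$. If $E>0$, then $0<\pi ar<2h$, so (9) yields

$$0\le\dot\phi\le C\phi^5/r^2\qquad(r\le r_0). \tag{10}$$

We also have $(h-\pi ar)^2=h^2-2\pi E$. Sign-In with $\kappa\ge1$ has $K\succeq I$, and so

$$\dot E\ge r^2(h^2-2\pi E)+a^2\phi^2\sin^2\phi . \tag{11}$$

**Training time.** Let $\kappa>\kappa^*$. After the flip and while $r\le r_0$, (10) keeps $h\ge c$, and $E\le\pi ar\le Cr^2$. For small $r_0$, (11) gives $\dot E\ge cE$. Thus $r$ reaches $r_0$ in time $O(\log(1/\alpha))$. At that point $a\asymp r_0$ and $E=ar(h-\pi ar/2)\ge c$. Lemma A.2 finishes the proof. ∎

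## D Proof of Theorem 5.2

If $q<0$, then (2) excludes $a=0$. If $q=0$, it permits $a=0$ only at the origin, which is not reached in finite time because $|\dot\theta|\le C|\theta|$ nearby. From now on let $q>0$. Then $1\le\kappa<\kappa^*$ and $q=O(\alpha^2)$.

### D.1 The negative phase

The *negative phase* is the maximal initial interval on which $b>0$. During it, $b$ decreases and $r=O(\alpha)$.

Put $s=b/r\le C$. In (8), $b$ now stays bounded away from zero and $\phi\to0$. For every small $\epsilon>0$ there is therefore a fixed time $t_0$ at which

$$b\ge c\alpha,\qquad s\ge c,\qquad \phi\asymp\epsilon,\qquad H<(\epsilon s)^3, \tag{12}$$

with constants independent of $\epsilon$.

Introduce the clock $d\tau=s\,dt$, and let a prime denote $d/d\tau$. The flow becomes

$$w'=-rD\psi,\qquad \psi=g+\tfrac12br\nabla S(\omega),\qquad (b^2)'=-2k_1r^2\big(H+brS(\omega)\big). \tag{13}$$

We have $\dot b\le-cqb$ and $b'\le-c(q+b^2)^{3/2}$. Hence the phase ends at a clock time $\tau_*\le C/q$, where $b=0$ and $w$ has a nonzero limit. The corresponding real time may be infinite. If $H(\tau_*)>0$, however, $a$ crosses zero at a finite real time and $\mathcal L$ becomes negative.

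Let $\Pi=I-\omega\omega^\top$. Then $H'=-\langle\Pi g,D\psi\rangle$ and $|\Pi g|^2=|g|^2-H^2$. By Lemma A.1, there is a constant $h_0>0$ such that

$$H'\le-\tfrac12|g|^2\quad\text{if }0<H\le h_0\text{ and }|g|\ge Cbr(n^{-1/2}+r^2). \tag{14}$$

The next lemma shows that the neuron keeps turning for a long clock time after $br$ has become small.

**Lemma D.1.** *Suppose that $m/q^{3/2}\to\infty$ and $m+q\le n^{-1/2}$. There is a clock time $\tau_1$ with*

$$\tau_*-\tau_1\ge c\min\{m/q^2,\,1/m\}$$

*such that on $[\tau_1,\tau_*)$ we have $br\le2m$, $H\le h_0$, and $H'\le-\frac12|g|^2$ whenever $H>0$ and $|g|\ge Cmn^{-1/2}$. The constants do not depend on $m$.*

*Proof.* Let $\tau_0=\tau(t_0)$, and let $\tau_1$ be the first clock time from $\tau_0$ on at which $br\le m$. The subscript $1$ marks values at $\tau_1$ in this proof.

On $[\tau_0,\tau_1)$, the bound $r^2\le C(q+br)$ gives

$$\frac sr=\frac{br}{r^3}\ge c\min\{mq^{-3/2},(br)^{-1/2}\}\to\infty .$$

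Since $\langle\omega,\psi\rangle\ge0$, (13) gives $(\log r)'\le Cr^2$. Hence

$$(\log s)'\ge-C(H/s^2+r^2/s+r^2)=-CH/s^2-o(s).$$

Suppose that $H/(\epsilon s)^3\in[1,2]$. Then $|g|\ge c\epsilon^2s^2\gg sr^2=br$, so (14) applies and $(\log H)'\le-c\epsilon s$. Meanwhile $(\log s)'\ge-C\epsilon^3s-o(s)$. For small fixed $\epsilon$, the ratio $H/s^3$ decreases. By (12), $H_1\le(\epsilon s_1)^3$.

After $\tau_1$, (7) gives $r\le2r_1$. Thus $br\le2b_1r_1\le2m$ and $r^2\le Cn^{-1/2}$. By (14) and Lemma A.1(ii), $H'\le-cH^{4/3}$ whenever $b_1r_1\le H\le h_0$. So $H$ stays below $h_0$, and (14) gives the asserted inequality for $H'$.

With $N=\tau_*-\tau_1$, it also follows that

$$\int_{\tau_1}^{\tau_*}H\,d\tau\le CH_1^{2/3}+Nb_1r_1 .$$

Integrating the last equation of (13) now gives

$$b_1^2\le Cb_1^2\big(\epsilon^2+Nr_1^3/b_1\big).$$

For small $\epsilon$, this forces $N\ge cb_1/r_1^3$. If $\tau_1>\tau_0$, then $b_1/r_1^3=m/r_1^4\ge cm/(q^2+m^2)$. If $\tau_1=\tau_0$, then $b_1/r_1^3=s_1^2/(b_1r_1)\ge c/m$. ∎

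### D.2 Too few samples: part (a)

Take $m=\eta n^{-3/2}$ with a small constant $\eta$. Since $q=o(n^{-5/4})$, Lemma D.1 applies and $(\tau_*-\tau_1)/n\to\infty$.

For small $\eta$, the condition $|g|\ge Cmn^{-1/2}$ holds whenever $H>0$, by Lemma A.1(ii). After $\tau_1$ we therefore have

$$H'\le-c\max\{H^{4/3},n^{-4}\}\quad\text{whenever }H>0 .$$

So $H$ reaches zero within $O(n)$ clock units, before the negative phase ends, and stays there. From then on $\dot b=-k_1bS(w)$, and $b$ never vanishes. ∎

### D.3 Enough samples: part (c)

By Lemma A.2, it suffices to show that $H(\tau_*)>0$. Suppose that $H(\tau_*)=0$. Put $T=(q^{-2}\sqrt n)^{1/3}$. The assumptions on $n$ give

$$T/n\to0,\qquad \sqrt n/T\to0,\qquad qT\to0,\qquad \sqrt q\,T\to\infty .$$

Apply Lemma D.1 with $m=Mq^2T$, where $M$ is a large constant chosen below. Then $\tau_*-\tau_1\ge c_1MT$, with $c_1$ independent of $M$. Also $mn^{-1/2}=M/T^2$, so $H'\le-cH^{4/3}$ whenever $H\ge C_MT^{-3}$. From $\tau_1+T$ on, it follows that $H\le C_MT^{-3}$, and hence $\phi\le C_M/T$.

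Reverse the clock and magnify the angle:

$$\lambda=\frac{\tau_*-\tau}T,\qquad V=\frac{T\,w_\perp}{|w_1|},\qquad f=\frac{br}{q^2T}.$$

For $0\le\lambda\le c_1M-1$ we have $|V|\le C_M$ and $f\le2M$. Since $b'\le-cq^{3/2}$, we also have $f\ge c\lambda$. Finally, $H(\tau_*)=0$ and Lemma A.1(ii) give $|V(0)|\le CT/n\to0$.

For fixed $V$, the convex function $T^3G(-1,V/T)$ has mean tending to $|V|^3/3$. Its variance is $O(T/n)$, because each summand of $G$ has second moment $O(T^{-5})$. When finite convex functions converge pointwise to a differentiable function, their subgradients converge locally uniformly (Rockafellar, 1970, Theorem 24.5). Passing to almost surely convergent subsequences, we obtain, in probability and uniformly for $|V|\le C_M$,

$$T^2g_\perp=|V|V+o(1).$$

Euler's identity gives $0\le g_1\le|g_\perp|\tan\phi$. By Lemma A.1, $\frac{\sqrt n}2\nabla_\perp S(\omega)=\xi+O(\sqrt n/T)$. Since $T^2br=f\sqrt n$, we get

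$$T^2\psi_\perp=|V|V+f\xi+o(1),\qquad T\psi_1=o(1).$$

As $D$ is diagonal and tends to $I$, (13) yields

$$\frac{dV}{d\lambda}=\frac r{|w_1|}\big[T^2(D\psi)_\perp+T(D\psi)_1V\big]=|V|V+f\xi+o(1).$$

Let $Y=\langle V,\xi\rangle/|\xi|$. Then $Y(0)=o(1)$ and

$$dY/d\lambda\ge|V|Y+c_2\lambda-o(1),$$

where $c_2>0$ does not depend on $M$. Variation of constants gives $Y(1)\ge c_2/3$. Afterwards $dY/d\lambda\ge Y^2$, so $Y$ blows up by $\lambda=1+3/c_2$. For $c_1M>3+3/c_2$, this contradicts $|V|\le C_M$. ∎

### D.4 Training time: parts (b) and (d)

Let $n=\infty$ and $\tau_0=\tau(t_0)$.

**The state at the flip.** In the negative phase, (9) gives

$$(1/\phi)'=\frac{\sin\phi}\phi\Big[1+O(r^2)+\frac{O(br^3)}\phi\Big].$$

By (13), $\int br^3\,d\tau=O(\alpha^2)$. Grönwall's inequality and (12) therefore give

$$1/\phi\asymp1/\epsilon+\tau-\tau_0\qquad(\tau_0\le\tau\le\tau_*).$$

In particular, $\int_{\tau_0}^{\tau_*}H\,d\tau\le C\epsilon^2$.

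By (12), there is a clock time from $\tau_0$ on at which $b^2=cq$, with $c$ independent of $\epsilon$. After it, $r^2$ and $br$ are $O(q)$. Integrating (13) from there gives

$$cq\le Cq\big(\epsilon^2+q(\tau_*-\tau_0)\big).$$

Fix a small $\epsilon$. Together with $\tau_*\le C/q$, this shows that $\tau_*-\tau_0\asymp1/q$. The final angle thus satisfies $\phi_*\asymp q$, and $\phi\ge cq$ throughout the negative phase.

It follows that $\dot b\le-c(qb+q^{7/2})$. The flip occurs by real time $O(q^{-1}\log(1/q))$, and afterwards $E>0$.

**Lower bound.** After the flip and while $\phi\le2\phi_*$, we have $ar=O(q^3)$. By (7) and continuity, $r^2\asymp q$. By (10), $\phi$ is nondecreasing and $\dot\phi\le Cq^4$. This stage therefore lasts for time at least $cq^{-3}$. During it, $E\le h^2/(2\pi)=O(q^6)$, which proves (b).

**Upper bound for Sign-In.** In the same stage, (11) gives

$$\dot E\ge cq\big(h(\phi_*)^2-2\pi E\big).$$

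So $E\ge cq^6$ after time $O(1/q)$. For Sign-In we have $\Phi_2(x)\le x^2$, so $r^2\ge q$ at all times. While $E$ is below a small constant $E_0$, there are two cases.

- If $h^2\ge4\pi E$, the first term of (11) gives $\dot E\ge cqE$.
- If $h^2<4\pi E$, then $h\asymp\sqrt E$, and $E/h\le ar\le2h/\pi$ gives $ar\asymp\sqrt E$. By (2), both $a$ and $r$ are small, so $r^2\le C(q+\sqrt E)$. The second term of (11) gives $\dot E\ge a^2h^{4/3}\ge cE^{5/3}/(q+\sqrt E)$.

The time needed to reach $E_0$ is consequently at most

$$C\int_{cq^6}^{E_0}\Big(\frac1{qE}+\frac q{E^{5/3}}+\frac1{E^{7/6}}\Big)dE=O(q^{-3}).$$

Lemma A.2 adds $O(1)$ to reach $L\le\varepsilon$, which proves (d). ∎
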